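# Dense linear systems and truncated QR factorization in graded precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct solvers for dense linear systems carry a number of digits proportional to the logarithm of the condition number $\kappa$, even when few singular values are responsible for it. Mixed-precision low-rank approximations, instead, give each singular value its own precision. In this work we prove that linear systems can be solved on the same principle, whatever the spectrum. Let $A$ be a nonsingular $n\times n$ matrix with $\ell$-bit integer entries, and let $\mu(k)$ bound the cost of multiplying it by $k$ vectors. We present a randomized algorithm that always returns the solution with relative error $2^{-p}$ and whose expected number of bit operations is, up to polylogarithmic factors,

$$\max_{k\le\lceil n/2\rceil}\mu(k)\log\frac{2\sigma_k}{\sigma_{n+1-k}}+n^2(\ell+p).$$

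The first term replaces the usual $\mu(n)\log\kappa$. The algorithm also yields an approximate inverse; for that problem we show that the first term cannot be improved in general without a faster algorithm for rectangular products of long integers. Finally, we present a randomly pivoted truncated QR factorization whose products with the trailing matrix use word lengths independent of the dimensions, provided that accumulation is exact and the operations on the factors are done in higher precision.

**Key words.** Mixed precision, linear systems, bit complexity, iterative refinement, low-rank approximations

**MSC codes.** 65F05, 65F55, 65G50, 68W20

## 1. Introduction

The cost of solving a dense linear system $Az=y$ of order $n$ depends on the number of arithmetic operations and on the number of digits they carry. Iterative refinement makes the precision of the factorization independent of the accuracy required of $z$, but this precision must still grow like $\log\kappa$, where $\kappa=\sigma_1/\sigma_n$. If matrices are multiplied in $O(n^\omega)$ operations, the resulting cost is $\tilde O(n^\omega\log\kappa)$ bit operations [5], where $\tilde O$ hides polylogarithmic factors. The whole computation is thus charged for the two extreme singular values.

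Low-rank approximations do not have this drawback. Amestoy et al. [1] showed that in

$$A\approx U_1V_1^T+\dots+U_TV_T^T\tag{1.1}$$

each block can be stored in a precision dictated by the singular values it represents. Buttari, Mary and Pacteau [2] compute (1.1) directly, with a pivoted QR factorization whose precision decreases together with the norm of the trailing submatrix. It is natural to ask whether this principle applies to the solution of a linear system, where nothing can be truncated and the small singular values matter as much as the large ones.

In the present work we show that it does. Let $\mu(k)$ bound the cost of multiplying an $n\times n$ matrix by $k$ vectors, for example $\mu(k)=n^2k$ or $\mu(k)=n^2k^{\omega-2}$, and let $h=\lceil n/2\rceil$. We define

$$\beta_k=\log_2\frac{2\sigma_k}{\sigma_{n+1-k}},\qquad W(A)=\max_{1\le k\le h}\mu(k)\beta_k .\tag{1.2}$$

Essentially, $\beta_k$ is the precision needed once $k-1$ singular values have been removed from each end of the spectrum. Our contributions are as follows.

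1. In section 3 we show that every nonsingular matrix can be split into a part whose conditioning is that of the middle of its spectrum and a term of the form (1.1). The splitting costs $\tilde O(W(A)+n^2\ell)$ bit operations for $\ell$-bit integer entries.
2. In section 4 we prove our main result, Theorem 4.3: a system with such a matrix is solved with relative error $2^{-p}$ in an expected $\tilde O(W(A)+n^2(\ell+p))$ bit operations. No information on the spectrum is needed and the result is certified. We also compute the inverse, and we reduce rectangular integer matrix multiplication to that problem.
3. The notation $\tilde O$ hides the gain when $\kappa$ is polynomial in $n$. For the low-rank approximation problem of [2] we remove the dependence of the precision on the dimensions in section 5, assuming exact accumulation and higher precision in the operations on the factors.

We always have $W(A)\le\mu(n)\log_2(2\kappa)$. With classical multiplication,

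$$W(A)\le n^3+n^2\sum_{i=1}^n\Bigl|\log_2\frac{\sigma_i}{\sigma_h}\Bigr|,\tag{1.3}$$

because the sum equals $\sum_{k\le h}(\beta_k-1)$ and $\beta_k$ is nonincreasing. Therefore $\log\kappa$ is replaced by the *average* logarithmic distance of the singular values from their median.

The closest earlier method is that of Pan, Qian and Zheng [15]. It handles a well-conditioned matrix with one separated group of outlying singular values, through a random additive perturbation and the Woodbury formula; see also Higham and Mary [12]. Splitting a general spectrum in this way at one index $k$ leads to a cost $\mu(n)\beta_k+\mu(k)\beta_1$. The exact solver of Storjohann [17] costs $\tilde O(n^\omega\ell)$ and remains preferable when the entries are much shorter than $\log\kappa$. To compare these bounds, take $\beta_k\asymp\mu(n)/\mu(k)$ and $\ell\asymp p\asymp\log\kappa$. Up to polylogarithmic factors, they become:

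| Method | General $\mu$ | $\mu(k)=n^2k$ |
|---|---|---|
| Uniform precision [5] or exact solution [17] | $\mu(n)^2/n^2$ | $n^4$ |
| One splitting index, chosen optimally | $\mu(n)^{3/2}/n$ | $n^{3.5}$ |
| Theorem 4.3 | $\mu(n)$ | $n^3$ |

The last line is the size of the input. The recent method of Kelner [13] targets sparse matrices, and its cost also carries the factor $\log\kappa$. Multilevel preconditioners [6, 7] exploit outlying singular values to save arithmetic operations rather than digits.

Several of our ingredients are known. We use the randomized range finder [11], studied in mixed precision in [4], the additive perturbations of [15], and the cascaded refinement of Kiełbasiński [14]. Trading dimension against precision over logarithmically many levels is familiar in exact computations with polynomial matrices [10]. What allows us to combine these ideas is a representation of the residual $I-AX$ that is free of cancellation, so that no level has to call the previous ones recursively.

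## 2. Background

We denote by $\|\cdot\|$ the spectral norm and by $\sigma_j(M)$ the $j$-th largest singular value of $M$; we write $\sigma_j$ for $\sigma_j(A)$. Logarithms are in base 2 and the constants in $O(\cdot)$ are absolute. We will repeatedly use Weyl's inequality

$$\sigma_{j+r}(M+N)\le\sigma_j(M)\quad\text{if }\operatorname{rank}N\le r.\tag{2.1}$$

In sections 3 and 4 we assume $n\ge8$, since smaller systems are solved by ordinary inversion.

**2.1. Cost model.** We count bit operations on a random access machine, so that the leading digits of a stored number can be read without touching the others. The notation $\tilde O$ hides factors polylogarithmic in $n$ and in the word lengths.

A matrix is *$b$-bit* if its entries are multiples of $2^{-b}$ of magnitude at most $2^b$. To *truncate with error $\eta$* a matrix with $d$ entries is to round them toward zero to multiples of the largest power of two not exceeding $\eta/\sqrt d$. The Frobenius norm of the error is then at most $\eta$, and no entry grows.

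We fix a nondecreasing function $\mu$ on $\{1,\dots,n\}$, with $\mu(1)=n^2$ and $\mu(k)/k$ nonincreasing, that satisfies two conditions.

- **(M)** A product of $b$-bit matrices in which one of the three dimensions is at most $k$, and the other two at most $n$, can be computed exactly at cost $\tilde O(\mu(k)b)$.
- **(I)** A $b$-bit matrix of order $k$ whose inverse has norm at most $2^b$ can be inverted with error $2^{-b}$ at cost $\tilde O(\mu(k)b)$.

The classical algorithms, with fast integer multiplication, give $\mu(k)=n^2k$. One may also take $\mu(k)=n^2k^{\omega-2}$ for any $\omega\le3$ above the exponent of matrix multiplication. Then (M) follows by partitioning into $k\times k$ blocks. Condition (I) follows from the result of Demmel, Dumitriu and Holtz [5] that a matrix $M$ of order $k$ can be inverted in $O(k^\omega)$ operations with relative error at most $(2\kappa(M))^{\operatorname{polylog}k}$ times the unit roundoff. Note that $W(A)\ge\mu(h)\ge\mu(n)/2$.

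**2.2. Random matrices.** Let $S$ be the power of two in $[16n^2,32n^2)$. By a *random matrix* we mean one with independent entries uniformly distributed in $\{1,\dots,S\}$. All random matrices are drawn independently, and their norms are at most $nS=n^{O(1)}$. We need a discrete version of a standard estimate [16].

**Lemma 2.1.** *Let $N\in\mathbb R^{n\times r}$ have orthonormal columns, let $D\in\mathbb R^{r\times r}$, and let $\Omega$ be a random $n\times r$ matrix. With probability at least $1-r/S$, we have $\|(D+N^T\Omega)^{-1}\|\le2n$.*

*Proof.* Fix all the columns of $\Omega$ but the $i$-th, which we call $g$. Let $\nu$ be a unit vector orthogonal to the other columns of $D+N^T\Omega$. The distance of the $i$-th column from their span is at least $|\nu^Td_i+(N\nu)^Tg|$, where $d_i$ is the $i$-th column of $D$. The unit vector $N\nu$ has an entry of magnitude at least $n^{-1/2}$. Once the other entries of $g$ are fixed, at most one value of the corresponding entry makes this expression smaller than $n^{-1/2}/2$.

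Hence all $r$ distances are at least $n^{-1/2}/2$ with probability at least $1-r/S$. Their reciprocals are the norms of the rows of the inverse. ∎

## 3. Splitting a matrix in mixed precision

We treat the two ends of the spectrum separately. The large singular values are removed by a regularized range finder.

**Lemma 3.1 (large singular values).** *Let $E\ne0$ be $n\times n$, let $r<n$ and let $b\ge\log n$ be an integer. Let $2^e$ be the least power of two that exceeds all $|E_{ij}|$. At cost $\tilde O(\mu(r)b)$, plus one pass over $E$, we can compute $O(b)$-bit matrices $U,V$ of size $n\times r$ such that, with probability at least $1-r/S$,*

$$\|E-2^eUV^T\|\le n^{c_0}\bigl(\sigma_{r+1}(E)+2^{-b}\|E\|\bigr),$$

*where $c_0$ is an absolute integer constant.*

*Proof.* By scaling we may assume $e=0$, so that $1/2\le\|E\|\le n$. Set $\lambda=2^{-b}$, let $\widehat E$ be $E$ truncated with error $\lambda$, and compute $U=\widehat E\Omega$ with $\Omega$ random of size $n\times r$. Let $V^T$ approximate $(U^TU+\lambda^2I)^{-1}U^T\widehat E$ with error at most $\lambda/(1+\|U\|_F)$. By (M) and (I), $O(b)$ bits suffice and the cost is as stated.

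The matrix $P=U(U^TU+\lambda^2I)^{-1}U^T$ satisfies $\|I-P\|\le1$ and $\|(I-P)U\|\le\lambda/2$. Let $N$ contain the first $r$ right singular vectors of $\widehat E$, and set $E_2=\widehat E(I-NN^T)$. By Lemma 2.1, the matrix $K=(N^T\Omega)^{-1}N^T$ has norm at most $2n$ with the stated probability. Since $\widehat ENN^T\Omega K=\widehat ENN^T$, we have

$$\widehat E=UK+E_2(I-\Omega K).$$

It follows that $\|(I-P)\widehat E\|\le n\lambda+(1+2n\|\Omega\|)\,\sigma_{r+1}(\widehat E)$. Replacing $\widehat E$ with $E$, and $P\widehat E$ with $UV^T$, changes the bound by $n^{O(1)}\lambda$. ∎

The small singular values are raised by a random perturbation, as in [15]. We need a version that assumes no gap in the spectrum.

**Lemma 3.2 (small singular values).** *Let $M$ be $n\times n$ with $\sigma=\sigma_{n-r}(M)>0$, and let $\Phi,\Psi$ be random $n\times r$ matrices. With probability at least $1-2r/S$, the matrix $C=M+\Phi\Psi^T$ satisfies $\|C^{-1}\|\le n^{O(1)}(1+1/\sigma)$.*

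*Proof.* Let $N$ contain the last $r$ right singular vectors of $M$, and assume $\|(N^T\Psi)^{-1}\|\le2n$. Write any vector as $x=x'+Nw$ with $N^Tx'=0$. Then $\|x'\|\le\|Mx\|/\sigma$ and $\|w\|\le2n(\|\Psi^Tx\|+\|\Psi\|\|x'\|)$, so that

$$\|x\|\le n^{O(1)}\bigl(\|Mx\|/\sigma+\|\Psi^Tx\|\bigr).\tag{3.1}$$

Because $\Psi$ has rank $r$, the space $M(\ker\Psi^T)$ has dimension at most $n-r$. Let $N'$ have $r$ orthonormal columns orthogonal to it. Then $N'^TM$ vanishes on $\ker\Psi^T$, so $N'^TM=D\Psi^T$ for some $D$, and

$$N'^TC=(D+N'^T\Phi)\Psi^T .$$

Neither $D$ nor $N'$ depends on $\Phi$. A second use of Lemma 2.1 gives $\|\Psi^Tx\|\le2n\|Cx\|$, and hence $\|Mx\|\le(1+2n\|\Phi\|)\|Cx\|$. Substituting both bounds in (3.1) gives the result. ∎

We apply these lemmas with increasing ranks and decreasing precisions. Let $\overline W\ge\mu(n)$ be a *budget*, that is, a guess for $W(A)$. We set

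$$k_t=4^{t-1},\qquad b_t=\lceil\overline W/\mu(k_t)\rceil+\lceil\log n\rceil,\qquad t=1,\dots,T,$$

where $T$ is the largest integer with $8k_T\le n$, and we set $b_0=b_1$. The properties of $\mu$ imply

$$b_t\le b_{t-1}\le4b_t,\qquad\mu(k_t)b_t=\tilde O(\overline W),\qquad\mu(n)\le32\mu(k_T).\tag{3.2}$$

In Algorithm 3.1, $c_1=c_0+2$ and the matrices $A_t$ play the role of the trailing submatrices of [2].

**Algorithm 3.1** Mixed-precision splitting.

1. Set $A_0=A$.
2. For $t=1,\dots,T$, apply Lemma 3.1 to $A_{t-1}$ with $r=2k_t$ and $b=4c_1b_t$. Subtract the resulting approximation from $A_{t-1}$ exactly to obtain $A_t$.
3. Multiply all the $A_t$, and the approximations, by the power of two $\alpha$ that brings the largest entry of $A_T$ in magnitude into $[1/2,1)$.
4. Set $C_0=A_0$ and, for $t\ge1$, $C_t=A_t+\Phi_t\Psi_t^T$ with random $\Phi_t,\Psi_t$ of size $n\times4k_t$.

**Theorem 3.3.** *Let $A$ be nonsingular with $\ell$-bit integer entries. Algorithm 3.1 produces matrices such that*

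$$C_0=\alpha A,\qquad C_{t-1}=C_t+U_tV_t^T,\qquad\sigma_h(C_0)\le n,\tag{3.3}$$

*where $U_t$ and $V_t$ have at most $7k_t$ columns. If $\overline W\ge W(A)$ then, with probability at least $1-1/(8n)$, its cost is $\tilde O(\overline W+n^2\ell)$, the matrices $U_t,V_t$ are $O(b_t)$-bit, the matrices $C_t$ are $O(\ell+b_1)$-bit, and*

$$\|C_t\|,\ \|C_t^{-1}\|\le2^{O(b_t)},\qquad t=0,\dots,T.\tag{3.4}$$

*Proof.* The difference $C_{t-1}-C_t$ consists of $A_{t-1}-A_t$ and at most two random terms. Concatenating their factors gives at most $2k_t+k_t+4k_t$ columns. Before the scaling we have $\operatorname{rank}(A-A_t)\le2(k_1+\dots+k_t)\le3k_t$. Since $3k_t+1\le h$, equation (2.1) gives $\|A_t\|\ge\sigma_h$. After the scaling $\|A_T\|\le n$, which proves (3.3).

Assume now $\overline W\ge W(A)$, so that $\beta_{k_t}\le b_t$ and

$$2^{-b_t}\sigma_h\le\sigma_{n+1-k_t}\le\sigma_{k_t}\le2^{b_t}\sigma_h.\tag{3.5}$$

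The probability that some use of Lemma 3.1 or 3.2 fails is at most $\sum_t10k_t/S\le1/(8n)$. We assume that none does.

We claim that $\|A_t\|\le2^{c_1b_t}\sigma_h$ before the scaling. For $t=0$ this follows from (3.5) with $k_1=1$. For $t\ge1$, the rank of $A-A_{t-1}$ is at most $k_t$, so $\sigma_{2k_t+1}(A_{t-1})\le\sigma_{k_t}$. Lemma 3.1, the induction hypothesis and (3.2) give

$$\|A_t\|\le n^{c_0}\bigl(2^{b_t}+2^{-4c_1b_t+c_1b_{t-1}}\bigr)\sigma_h\le2^{c_1b_t}\sigma_h .$$

From now on we work after the scaling. The claim for $t=T$ shows that $2^{-O(b_T)}\le\sigma_h(A_0)\le n$. Consequently $2^{-O(b_t)}\le\|A_t\|\le2^{O(b_t)}$ for all $t$. This bounds $\|C_t\|$, and it shows that the exponent $e$ used at level $t$ is $O(b_t)$, so $U_t,V_t$ are $O(b_t)$-bit. Moreover, by (2.1) and (3.5),

$$\sigma_{n-4k_t}(A_t)\ge\sigma_{n-k_t}(A_0)\ge2^{-O(b_t)},\qquad t\ge1,$$

and Lemma 3.2 bounds $\|C_t^{-1}\|$. The bound on $\|C_0^{-1}\|$ is (3.5) with $k_1=1$.

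Finally, $1\le\|A\|\le n2^\ell$ and (3.5) give $|\log\alpha|=O(\ell+b_1)$, so the $A_t$ and $C_t$ are $O(\ell+b_1)$-bit. Each of the $O(\log n)$ levels makes $O(1)$ passes over such matrices, and otherwise costs $\tilde O(\mu(k_t)b_t)$. Since $n^2b_1=\mu(k_1)b_1$, the cost follows from (3.2). ∎

Thus $\alpha A=C_T+\sum_tU_tV_t^T$, where $C_T$ can be inverted at the lowest precision $b_T$ and the sum has the form (1.1).

## 4. Linear system solution in mixed precision

A direct use of the Woodbury formula on (3.3) is too expensive. Passing from $C_t$ to $C_{t-1}$ requires solutions with $C_t$ that are more accurate than those computed at the earlier levels. Recomputing them recursively multiplies the cost at every level.

Refinement with an explicit approximate inverse $X$ of a matrix $C$ has a different problem. The product $CX$ is close to the identity only after massive cancellation, so every refinement step needs $\log\kappa(C)$ bits, however few it gains. We avoid both problems by storing $I-CX$ as a short sum of products of *bounded* matrices.

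**4.1. Refinement with a certificate.** A *certificate* for $(C,X)$ is a list of $O(\log n)$ pairs $(F_i,G_i)$ of fixed-point matrices, of dimensions at most $n$, such that

$$I-CX=\sum_iF_iG_i,\qquad\sum_i\|F_i\|_F\|G_i\|_F\le\frac1{16}.\tag{4.1}$$

It implies $\|X\|\le\frac{17}{16}\|C^{-1}\|$ and $\|C^{-1}\|\le\frac{16}{15}\|X\|$. We rescale each pair by a power of two so that both factors have Frobenius norm at most one. We also store estimates of $\|C\|_F$ and $\|X\|_F$ that are correct within a factor of two.

**Lemma 4.1.** *Given $X$ and a certificate for $(C,X)$, for any $n\times k$ matrix $Y$ with $k\le n$ and any $p\ge1$ we can compute $Z$ with $\|Y-CZ\|_F\le2^{-p}\|Y\|_F$ at cost $\tilde O(\mu(k)(p+\log\kappa(C)))$, apart from reading $Y$.*

*Proof.* Let $R=I-CX$. If $\|Z\|_F\le2$, the product $RZ=\sum_iF_i(G_iZ)$ can be evaluated with error $\eta$ from the leading $O(\log(n/\eta))$ bits of $F_i$, $G_i$ and $Z$. This costs $\tilde O(\mu(k)\log(n/\eta))$, regardless of $\kappa(C)$.

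We now use the cascade of [14]. Let $\eta_j=2^{-2^j}/4$, so that $\eta_{j+1}=4\eta_j^2$. We define procedures $\mathcal S_j$ that map any $Y$ with $\|Y\|_F\le1$ to a matrix $Z$ with $\|Y-(I-R)Z\|_F\le\eta_j$. Such a $Z$ has norm at most 2.

The procedure $\mathcal S_0$ truncates $Y$ with error $1/16$, which leaves a residual of at most $1/8=\eta_0$. The procedure $\mathcal S_{j+1}$ has three steps.

1. Truncate $Y$ with error $\eta_j^2$ to obtain $\widehat Y$, and compute $Z'=\mathcal S_j(\widehat Y)$.
2. Compute $Y'$ within $\eta_j^2$ of $\widehat Y-(I-R)Z'$. Then $\|Y'\|_F\le2\eta_j$.
3. Return $Z'+2\eta_j\,\mathcal S_j\bigl(Y'/(2\eta_j)\bigr)$.

The residual is at most $\eta_j^2+\eta_j^2+2\eta_j^2=\eta_{j+1}$. This procedure handles $O(2^j+\log n)$-bit matrices and makes two recursive calls. Hence $\mathcal S_j$ costs $\tilde O(\mu(k)2^j)$.

To conclude, scale $Y$ so that $1/2<\|Y\|_F\le1$, and let $Z_0=\mathcal S_j(Y)$ with $j=\lceil\log p\rceil$. Return $\widehat XZ_0$, where $\widehat X$ is $X$ truncated with an error of order $2^{-p}/\|C\|_F$ and at most $2^{-p-3}/\|C\|_F$. The residual is at most $2^{-p-2}+2^{-p-2}$. Since $\|C\|\|X\|\le2\kappa(C)$, the matrix $\widehat X$ has $O(p+\log(n\kappa(C)))$ significant bits. ∎

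**4.2. Construction of the certificate.** Algorithm 4.1 goes through the levels in order of increasing precision and adds two pairs to the list at each of them. The approximations and truncations at level $t$ have error $2^{-cb_t}$ and $O(b_t)$ bits, for constants $c$ specified in the proof below. All other operations are exact.

**Algorithm 4.1** Approximate inverse with a certificate.

1. Truncate $C_T$ to obtain $\widehat C$, and compute $X_T\approx\widehat C^{-1}$.
2. Start the list with $(I-\widehat CX_T,\ I)$ and $(\widehat C-C_T,\ X_T)$.
3. For $t=T,\dots,1$:
   - Compute $K\approx C_t^{-1}U_t$ by Lemma 4.1, using $X_t$ and the current list.
   - Compute $Z\approx K(I+V_t^TK)^{-1}$, and truncate $C_{t-1}$ to obtain $\widehat C$.
   - Set $N=V_t^TX_t$ and $X_{t-1}=X_t-ZN$.
   - Append $(\widehat CZ-U_t,\ N)$ and $(C_{t-1}-\widehat C,\ ZN)$ to the list.

**Lemma 4.2.** *When $X_t$ has been formed and its pairs appended, the list satisfies the identity in (4.1) for $(C_t,X_t)$, whatever the quality of the approximations. If the bounds of Theorem 3.3 hold, then every pair satisfies*

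$$\|F_i\|_F\|G_i\|_F\le\frac1{32(T+1)},\tag{4.2}$$

*so the list is a certificate. In this case $\|X_t\|\le2^{O(b_t)}$ and the cost is $\tilde O(\overline W+n^2\ell)$.*

*Proof.* The identity is clear for $t=T$. By (3.3),

$$
\begin{aligned}
I-C_{t-1}X_{t-1}&=I-C_tX_t-U_tN+C_{t-1}ZN\\
&=(I-C_tX_t)+(\widehat CZ-U_t)N+(C_{t-1}-\widehat C)(ZN),
\end{aligned}
$$

which proves it for all $t$.

Assume the bounds of Theorem 3.3. By (3.4), both pairs of step 2 satisfy (4.2) if the constants $c$ are large enough. By (I) and (3.2), steps 1 and 2 cost $\tilde O(\overline W+n^2\ell)$.

Suppose that the list is a certificate for $(C_t,X_t)$. Then $\|X_t\|\le\frac{17}{16}\|C_t^{-1}\|$. Since $b_{t-1}\le4b_t$, there is $\Lambda=2^{O(b_t)}\ge n$ that bounds the norms of $C_t^{\pm1}$, $C_{t-1}^{\pm1}$, $U_t$, $V_t$ and $X_t$. The constant in $\Lambda$ comes from Theorem 3.3 and does not grow from one level to the next.

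For the exact $K_*=C_t^{-1}U_t$ and $Z_*=C_{t-1}^{-1}U_t$, the Woodbury identities read

$$(I+V_t^TK_*)^{-1}=I-V_t^TZ_*,\qquad Z_*=K_*(I+V_t^TK_*)^{-1}.$$

All the matrices in these identities have norm $\Lambda^{O(1)}$. Therefore, for any fixed $a$, computing $K$ and the inverse with error $\Lambda^{-a-O(1)}$ gives $\|Z-Z_*\|\le\Lambda^{-a}$. We also take $\|C_{t-1}-\widehat C\|\le\Lambda^{-a}$. Then

$$\widehat CZ-U_t=(\widehat C-C_{t-1})Z+C_{t-1}(Z-Z_*).$$

In both new pairs, the first factor has norm at most $\Lambda^{-a+O(1)}$ and the second at most $\Lambda^{O(1)}$. A sufficiently large absolute constant $a$ gives (4.2).

It remains to bound the cost of level $t$. The call to Lemma 4.1 has at most $7k_t$ columns and $p+\log\kappa(C_t)=O(b_t)$. The matrix to be inverted has order at most $7k_t$. Each level $s$ adds $O(b_s)$ digits to the approximate inverse, so $X_t$ is $O(Tb_t)$-bit. Every product has one dimension at most $7k_t$ and $O(Tb_t)$-bit operands. These operations cost $\tilde O(\mu(k_t)b_t)=\tilde O(\overline W)$.

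The long matrix $C_{t-1}$ is only truncated and stored, and is never multiplied at full length. This adds $\tilde O(n^2(\ell+b_1))$ per level. ∎

**4.3. Complexity bounds.** We can now state the main result.

**Theorem 4.3.** *Let $A$ be a nonsingular $n\times n$ matrix with $\ell$-bit integer entries, let $p\ge1$, and let $\mu$ be as in subsection 2.1. There are randomized algorithms, which are given no information on the singular values and whose output is always correct, for the following tasks.*

*(a) Given a vector $y$ with $\ell$-bit integer entries, compute $\widehat z$ such that*

$$\|y-A\widehat z\|\le2^{-p}\|y\|,\qquad\|\widehat z-A^{-1}y\|\le2^{-p}\|A^{-1}y\|,$$

*at expected cost $\tilde O(W(A)+n^2(\ell+p))$. Each further right-hand side costs $\tilde O(n^2(p+\log\kappa))$, apart from reading it.*

*(b) Compute $Z$ such that $\|Z-A^{-1}\|\le2^{-p}/\sigma_h$, at expected cost $\tilde O(W(A)+n^2\ell+\mu(n)p)$.*

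*Proof.* A *trial* with budget $\overline W$ runs Algorithms 3.1 and 4.1. It is abandoned if it exceeds the stated cost. It is also abandoned if (4.2) fails, or if one of the stated bounds on the lengths and norms of $C_t,U_t,V_t,X_t$ fails. These tests use Frobenius norms and fit within the same cost.

The identity in (4.1) is unconditional. A completed trial therefore yields valid certificates, and with them the bounds $\|C_t^{-1}\|\le\frac{16}{15}\|X_t\|\le2^{O(b_t)}$.

We run trials with $\overline W=\mu(n),2\mu(n),4\mu(n),\dots$ until one is completed. As soon as $\overline W\ge W(A)$, each trial fails with probability at most $1/4$, while the budget only doubles. The expected total cost is thus $\tilde O(W(A)+n^2\ell)$.

For (a), the quantity $2\|C_0\|_F\|X_0\|_F$ lies between $\kappa$ and $3n\kappa$. We apply Lemma 4.1 to $C_0=\alpha A$, with $p$ increased by the logarithm of this quantity. The relative residual is then at most $2^{-p}/\kappa$, which implies both bounds. The cost is $\tilde O(n^2(p+\log\kappa))$, and $n^2\log\kappa\le W(A)$.

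For (b), each trial also runs Algorithm 4.1 on the transposes of the matrices in (3.3), with the same tests. We use the telescoping sum

$$C_0^{-1}=C_T^{-1}-\sum_{t=1}^T\bigl(C_{t-1}^{-1}U_t\bigr)\bigl(C_t^{-T}V_t\bigr)^T,$$

where $C_t^{-T}$ denotes the inverse transpose. The two factors of the $t$-th term have norm $2^{O(b_t)}$. Lemma 4.1 computes them with error $2^{-p-cb_t}$, for any constant $c$, at cost $\tilde O(\mu(k_t)(p+b_t))$, and they are multiplied at the same cost. It computes $C_T^{-1}$ likewise, from $Y=I$. For $c$ large enough the total error is at most $2^{-p}/n\le2^{-p}/\sigma_h(C_0)$. ∎

When only a small backward error is required, the singular values below the tolerance need not be resolved, and $A$ may be singular.

**Corollary 4.4.** *Let $A\ne0$ and $y$ have $\ell$-bit integer entries, and let $\delta=2^{-p}\|A\|$. We can compute $\widehat z$ such that $(A+\Delta A)\widehat z=y+\Delta y$, with $\|\Delta A\|\le\delta$ and $\|\Delta y\|\le2^{-p}\|y\|$, at expected cost*

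$$\tilde O\Bigl(\max_{k\le h}\mu(k)\log\frac{2(\sigma_k+\delta)}{\sigma_{n+1-k}+\delta}+n^2(\ell+p)\Bigr).$$

*Proof.* In each trial we replace $A$ with $\widetilde A=A+\gamma\Omega$, scaled to have integer entries. Here $\Omega$ is a new random $n\times n$ matrix, and $\gamma$ is the largest power of two with $\gamma nS\le2^{-p}\max|A_{ij}|$. Thus $\|\gamma\Omega\|\le\delta\le n^{O(1)}\gamma$.

By Lemma 2.1 with $N=I$, we have $\sigma_n(\widetilde A)\ge\gamma/(2n)$ with probability at least $1-1/(16n)$. Together with $|\sigma_j(\widetilde A)-\sigma_j|\le\delta$, this puts $\sigma_j(\widetilde A)$ within a factor $n^{O(1)}$ of $\sigma_j+\delta$ for every $j$. The proof of Theorem 4.3(a) then applies to $\widetilde A$. ∎

With classical multiplication, the maximum in this bound is at most $n^3+n^2\sum_i\log(1+\sigma_i/\delta)$. The sum is essentially the number of bits per row of the representation (1.1) at tolerance $\delta$.

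**4.4. Sharpness for inversion.** Each of the terms $\mu(k)\beta_k$ reflects a matrix product that is contained in the inversion problem.

**Proposition 4.5.** *Let $k\le m$ and $b\ge\log(2m)$. Let $P$ and $Q$ be integer matrices of sizes $m\times k$ and $k\times m$, with entries of magnitude below $2^b$. Then $PQ$ can be read off the output of Theorem 4.3(b), with $p=3$, for a matrix of order $n=2m+k$ with $O(b)$-bit entries, which satisfies $\beta_j=O(b)$ for $j\le k$ and $\beta_j<4$ for $j>k$.*

*Proof.* Let $s=2^{b+\lceil\log m\rceil}$, so that $\|P\|,\|Q\|\le s$, and consider

$$A=\begin{bmatrix}I_m&-P/s&0\\0&s^{-2}I_k&-Q/s\\0&0&I_m\end{bmatrix}.$$

The matrix $s^2A$ has integer entries, and the problem is invariant under scaling. The top right block of $A^{-1}$ is $PQ$. Moreover $\|A\|\le2$ and $\|A^{-1}\|\le6s^2$, which gives $\beta_j=O(b)$ for all $j$.

Replacing $s^{-2}I_k$ with $I_k$ gives a matrix $I-J$ with $\|J\|\le1$ and $J^3=0$, whose inverse has norm at most 3. By (2.1), $\sigma_h\ge\sigma_{n-k}\ge1/3$. Hence $\beta_j\le\log12$ for $j>k$. The error in the computed inverse is at most $3/8$, so rounding to integers recovers $PQ$. ∎

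On these matrices Theorem 4.3(b) costs $\tilde O(\mu(k)b+\mu(n))$. Whenever $\mu(k)b\ge\mu(n)$, an inversion algorithm that is faster by more than polylogarithmic factors would compute these products faster than (M) does. We do not have a corresponding result for a single right-hand side.

## 5. Truncated QR factorization with dimension-independent word lengths

The bounds above ignore $O(\log n)$ guard bits. These also appear in [2], whose error bound contains a factor of order $mk^{3/2}$ for $k$ steps on a matrix with $m$ rows. In this section, which has its own notation, we show that they can be removed from the products with the trailing matrix and from the stored factors.

Let $A\in\mathbb R^{m\times n}$ and $0<\delta<\|A\|_F$. Let $A_{[r]}$ be the truncated SVD of least rank $r$ such that $\|A-A_{[r]}\|_F\le\delta/2$, and set

$$\bar b=\frac1{2r}\sum_{j=1}^r\log\Bigl(1+\frac{r\sigma_j^2}{\delta^2}\Bigr).$$

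Up to an additive constant, $\bar b$ is the average number of bits per entry of the singular vectors when each of the $r$ terms is rounded with error $\delta/\sqrt r$. We will nearly match this size without computing an SVD.

We say that a matrix with $d$ entries has *word length $w$* if it is a power of two times an integer matrix of Frobenius norm at most $2^w\sqrt d$. Apart from the exponent, it can be stored in $(w+3)d$ bits: for each entry we store the sign, the $w$ low-order bits, and the remaining part in unary.

**5.1. The algorithm.** We use the Gram–Schmidt form of the factorization, with pivots sampled as in [3, 8]. We do not claim that the rounded factors are orthogonal or triangular. Let

$$\tau=\tfrac78\delta,\qquad\tau_i=2^i\tau,\qquad u_i=\frac{2^{-i-8}}{(i+1)^2},$$

and let $i_0\ge0$ be the least integer such that $\|A\|_F\le2\tau_{i_0}$.

**Algorithm 5.1** Truncated QR factorization in graded precision.

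Set $B=A$ and $j=0$. For each stage $i=i_0,\dots,0$:

1. Truncate $B$ with error $3u_i\tau_i$. Set $E=B$, and let $Q_i$ and $Y$ be empty.
2. While $\|E\|_F>\tau_i$, increase $j$ and do the following.
   - Draw a column $a$ of $E$ with probability $\|a\|^2/\|E\|_F^2$.
   - Scale it by a power of two to have norm in $(1/2,1]$, and truncate it with error $u_i/2$ to obtain $q$.
   - Truncate $E^Tq/\|q\|^2$ with error $\tau/(64j^2)$ to obtain $y$.
   - Append $q$ to $Q_i$ and $y$ to $Y$, and set $E=E-qy^T$.
3. Round $Y$ to $Y_i$ so that $\|Q_i(Y-Y_i)^T\|_F\le3u_i\tau_i$, and set $B=B-Q_iY_i^T$.

For step 3, let $Y$ have $s\ge1$ columns and let $g$ be the largest power of two not exceeding $3u_i\tau_i/\sqrt{ns}$. We round the entries of each row to multiples of $g$, one after the other. Let $f$ be the combination of the previous columns of $Q_i$ weighted by the errors already made in that row, and let $q$ be the current column. We round up or down so that the new error $\xi$ satisfies $\xi\,q^Tf\le0$. Then $\|f\|^2$ grows by at most $g^2$ per entry, which gives the required bound. Only $Q_i^TQ_i$ is needed for these decisions.

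The matrix $E=B-Q_iY^T$ is never formed. Apart from $O(1)$ passes over $B$ per stage, the only operations on $m\times n$ arrays are one product $B^Tq$ per step and the update in step 3; we accumulate them exactly. The pivot column, $E^Tq$ and the squared column norms of $E$ then follow exactly from the stored vectors. At step $j$ this takes $O((m+n)j)$ operations on numbers of $O(\log(2mnj\|A\|_F/\delta))$ bits.

**5.2. Analysis.** Products of pivots have been bounded through determinants, in exact arithmetic, by Divan and Gilles [9]. We use a regularized determinant, which tolerates coarse rounding.

**Theorem 5.1.** *Algorithm 5.1 terminates with probability one, and $\|A-\sum_iQ_iY_i^T\|_F\le\delta$. In stage $i$, the truncated $B$ and the factors $Q_i,Y_i$ have word length*

$$w_i=i+\lceil2\log(i+1)\rceil+11 .$$

*If there are $N$ steps and step $j$ belongs to stage $i(j)$, then*

$$\mathbb E\,N=O\bigl(r\log(2+\bar b)\bigr),\qquad\mathbb E\sum_{j=1}^N\bigl(w_{i(j)}+3\bigr)\le r\bigl(\bar b+O(\log(2+\bar b))\bigr).$$

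*Proof. Word lengths and accuracy.* Because $y$ is rounded toward zero, $y^TE^Tq\ge\|q\|^2\|y\|^2$, and so

$$\|E-qy^T\|_F^2\le\|E\|_F^2-\|q\|^2\|y\|^2.$$

Stage $i+1$ leaves $\|B\|_F\le(1+3u_{i+1})\tau_{i+1}\le3\tau_i$. Hence $\|E\|_F\le3\tau_i$ throughout stage $i$. Since $1/3\le\|q\|\le1$, we also get $\|Y\|_F\le9\tau_i$. The integers that represent $B$, $Q_i$ and $Y_i$ therefore have root mean square at most $2/u_i$, $4/u_i$ and $6/u_i+1$, respectively. All three are below $2^{w_i}$.

We have $\sum_i3u_i\tau_i\le\tau/50$. The final error consists of the last $B$ and the errors of step 1, so its norm is at most $\tau+2\tau/50\le\delta$.

*The determinant.* For a positive semidefinite $M$, let $|E|_M=\|(I+M)^{-1/2}E\|_F\le\|E\|_F$. If $v$ is a unit vector and $P=I-vv^T$, then

$$|PE|_{PMP}\le|E|_M,\qquad\det(I+PMP)=|v|_M^2\det(I+M).\tag{5.1}$$

Indeed, in an orthonormal basis that ends with $v$, the matrix $I+PMP$ is the direct sum of the leading block of $I+M$ and 1. The inequality follows from the block Cholesky factorization of $I+M$, and the equality is Cramer's rule.

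Let $E_j$ be the matrix $E$ before step $j$, let $v_j=q/\|q\|$ at that step, and let $P_j=I-v_jv_j^T$. We define

$$M_0=16r\delta^{-2}A_{[r]}A_{[r]}^T,\qquad M_j=P_jM_{j-1}P_j .$$

Then $|A|_{M_0}^2\le\delta^2/16+\delta^2/4\le(0.64\tau)^2$. The algorithm changes $E$ only by the projections $P_j$ and by perturbations whose norms add up to at most $2\tau/50+\sum_j\tau/(64j^2)\le0.07\tau$. By (5.1), $|E_j|_{M_{j-1}}\le0.71\tau$ on every run.

Set $\lambda_j=\log(\|E_j\|_F/\tau)$, so that $\lambda_j>i(j)\ge0$. The vector $v_j$ is within $2u_i$ of $a/\|a\|$, where $i=i(j)$. Conditionally on the previous steps, the sampling rule and the Cauchy–Schwarz inequality give

$$\mathbb E\,|v_j|_{M_{j-1}}\le\frac{|E_j|_{M_{j-1}}}{\|E_j\|_F}+2u_i\le\frac{0.71\tau+6u_i\tau_i}{\|E_j\|_F}\le\frac34\,2^{-\lambda_j}.$$

By (5.1) and Jensen's inequality, step $j$ decreases the nonnegative quantity $\frac12\log\det(I+M)$ by at least $\lambda_j+2/5$ in conditional expectation. Its initial value is at most $r(\bar b+2)$. Therefore

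$$\mathbb E\sum_{j=1}^N(\lambda_j+2/5)\le r(\bar b+2),\tag{5.2}$$

which also proves termination.

*The first $r$ steps.* Set $\lambda_j=0$ for $j>N$, and let $a_j=\sigma_j^2/\delta^2$ and $t_j=1+a_j+\dots+a_r$, with $t_{r+1}=1$. For every $j$, the best approximation of rank $j-1$ has error at most $2^{\lambda_j}\delta$. For $j\le N$ this holds because $A-E_j$ is within $\tau/50$ of a matrix of rank at most $j-1$; for $j>N$ it follows from the accuracy of the output. Hence $t_j\le2\cdot4^{\lambda_j}$ for $j\le r$.

With $d_j=\ln(t_j/t_{j+1})\ge a_j/t_j$, we have

$$\frac{1+ra_j}{t_j}\le1+rd_j\le\frac rj(1+jd_j),\qquad\sum_{j\le r}jd_j=\sum_{j\le r}\ln t_j\le\sum_{j\le r}\ln(1+ra_j)\le2r\bar b .$$

We multiply the first inequalities over $j\le r$, and use $r^r/r!\le e^r$ and the arithmetic–geometric mean inequality. This gives

$$\sum_{j\le r}\lambda_j\ge r\bar b-\frac r2\log\bigl(2e(1+2\bar b)\bigr).$$

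Subtracting from (5.2), we obtain

$$\mathbb E\sum_{r<j\le N}(\lambda_j+2/5)=O\bigl(r\log(2+\bar b)\bigr),\tag{5.3}$$

which bounds $\mathbb E\,N$.

Finally, $w_{i(j)}+3\le\lambda_j+2\log(1+\lambda_j)+15$. By (5.2) and concavity, the steps $j\le r$ contribute at most $r(\bar b+2\log(\bar b+3)+17)$ in expectation. Each later step contributes $O(\lambda_j+2/5)$, and these terms are bounded by (5.3). ∎

The factors thus occupy $(m+n)r\bigl(\bar b+O(\log(2+\bar b))\bigr)$ bits in expectation, apart from one size and two exponents per stage. For example, let $\sigma_j=j^{-\theta}$ with $\theta>0$, and assume $2r\le\min(m,n)$. Then $\delta^2\ge4r\sigma_{2r}^2$, which gives $\bar b\le1/2+2.5\,\theta$. In this case the expected storage is a number of bits per entry of the rank-$r$ SVD factors that depends on neither the dimensions nor the tolerance.

## 6. Conclusions and future work

In this work we have extended the principle of mixed-precision low-rank approximation to the solution of arbitrary dense linear systems. The cost of our solver is that of processing, for each $k$, about $k$ vectors in the precision $\log(2\sigma_k/\sigma_{n+1-k})$. Up to polylogarithmic factors, this is never more than working in a uniform precision $\log\kappa$, and it is polynomially less on spectra such as those of section 1. For the truncated QR factorization, we have shown that the products with the trailing matrix need no dimension-dependent guard bits when they are accumulated exactly.

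Our results are theoretical: we report no experiments and we have not optimized the constants. Several questions remain. First, the sharpness result concerns inversion and is relative to the cost of integer matrix multiplication; we do not know whether a single system can be solved faster. Second, we do not know whether the solver can be made deterministic at the same cost. Finally, carrying the analysis of section 5 over to the solver would make it informative for polynomially conditioned matrices.
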